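# On mapping infinitely many genes with one marker and the extremes

Claude

*Autonomous unpublished manuscript*

**Abstract:** In a backcross, the limiting Interval Mapping process depends on the genes through only one number per marker. We ask what the underlying mixture model determines. We prove that, under Haldane's model, the joint law of the trait and of one terminal marker determines the location and the effect of every gene on the chromosome, provided that the total absolute effect is finite. The effects may have any signs and may be spread continuously, and the residual law is unknown. The conclusion remains true, almost surely, when the cumulative effect is a Brownian motion (the infinitesimal model) or any other Lévy process, with major genes added. If the residual has a Gaussian component, it is enough to genotype the individuals beyond any fixed threshold. In contrast, there are additive traits with finite moments of all orders that a given finite set of markers cannot distinguish.

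**AMS 2020 subject classifications:** Primary 62P10, 34A55; secondary 60G51, 92D10.

**Keywords and phrases:** Identifiability, Mixture model, Selective genotyping, Infinitesimal model, Lévy process, Borg–Marchenko theorem.

## 1. Introduction and background

### 1.1. Preliminaries

Rabier and Delmas [19] consider $m$ Quantitative Trait Loci (QTLs) with locations $t_s^\star$ and effects $q_s$. Given the markers $t_1,\dots,t_K$, the trait follows a mixture with $2^m$ components. They show that, for small effects, the likelihood ratio process sees this mixture through the $K$ numbers
$$\sum_{s=1}^m q_s\,e^{-2|t_k-t_s^\star|},\qquad k=1,\dots,K. \tag{1.1}$$
They then look for genes between the markers by a sparse inversion of (1.1), using the extreme individuals to increase the signal (see also [20]).

The numbers (1.1) cannot determine the genes in general. For any three loci in one marker interval, there are nonzero effects for which all of them vanish. This raises a question. **Is the information absent from the data, or only from the test process? How many genes does the mixture determine?**

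### 1.2. The genetic context

The chromosome is $[0,T]$. Following Haldane [11], the genome of an individual is $X(t)=X(0)(-1)^{N(t)}$. Here $X(0)$ is a uniform sign and $N$ is an independent standard Poisson process, whose points $\tau_1<\tau_2<\cdots$ are the crossovers. As in [19], the first marker is at $t_1=0$. Our positive results use no other marker.

### 1.3. An analysis of variance model with any number of genes

An *architecture* is a càdlàg function $Q:[0,T]\to\mathbb R$ with $Q(0)=0$. The value $Q(t)$ is the sum of the effects located in $(0,t]$. We set
$$G_t=X(t)Q(t)+2\sum_{\tau_i\le t}X(\tau_i-)\,Q(\tau_i),\qquad Y=G_T+\varepsilon. \tag{1.2}$$
Thus $G_t$ is $\int_0^tX\,dQ$, defined by integration by parts. The residual $\varepsilon$ is independent of $X$ and has an unknown law. It contains the general mean, the environment and the other chromosomes.

The model of [19] is the case $Q=\sum_sq_s1_{[t_s^\star,T]}$ with Gaussian $\varepsilon$. In its gene mapping simulations, the effects have equal sizes and random signs. For $m$ evenly spread genes of size $m^{-1/2}$, such a $Q$ converges to a multiple of Brownian motion. This is the infinitesimal model with linkage (cf. Sachdeva and Barton [21]). Other distributions of independent effects lead to other Lévy processes.

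### 1.4. Some background about linked genes

Interval Mapping is due to Lander and Botstein [14]. Weller [25] and Luo and Kearsey [17] used the mixture likelihood to estimate the position and effect of one QTL from one marker. Whittaker et al. [26] showed that regression on markers fails to locate QTLs that are not isolated. Kao and Zeng [13] studied the power for separating close QTLs, and Visscher and Haley [24] showed that a polygenic background can imitate a single QTL. We know of no identifiability result for infinitely many linked genes and a fixed set of markers.

### 1.5. Some background about inverse problems

The conditional Laplace transform of $G_t$ solves a $2\times2$ system, equivalent to a canonical system with Hamiltonian $\mathrm{diag}(e^{2t},e^{-2t})\,dQ(t)$. When all the effects have one sign, uniqueness belongs to the theory of de Branges [4] (see also [9, 15]). Effects of both signs destroy the positivity required there. The indefinite theorems of [8, 10] concern a different equation, which retains a positive form. For smooth $Q$, our system is also the spectral problem of the modified Camassa–Holm equation, whose discrete version was inverted for positive masses by Chang and Szmigielski [5].

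For Brownian $Q$, the system is the continuum random field Ising chain, whose Lyapunov exponent is studied by Comets et al. [6]. It is also related to the $SL_2$ developments of paths in [3]. The theorems of Hambly and Lyons [12] and Le Jan and Qian [16] recover a path from all its iterated integrals, whereas we have one scalar function of one variable.

### 1.6. First contribution: finite total effect

We show that one marker determines every architecture of bounded variation. We also determine exactly how much of the chromosome is revealed by a given precision on the response to strong selection. This is an analogue of the local Borg–Marchenko theorem of Simon [23], for a weight that is an arbitrary signed measure. The idea of comparing two fundamental matrices by the Phragmén–Lindelöf principle is taken from Bennewitz [2].

### 1.7. Second contribution: the infinitesimal model

Our main result covers every Lévy process. The total effect may then be infinite on every interval, in which case the fundamental matrices have infinite exponential type. We show that their quotient nevertheless has finite type, and we use a zero-one law to prove that this type is zero. Last, we show that identifiability fails in the class of all additive traits with finite variance.

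## 2. Roadmap

- Lemma 3.1: The data determine the response curve
- Theorem 4.1: Finite total effect
- Theorem 5.1: Lévy background with major genes
- Corollary 5.1: Consistent gene mapping
- Theorem 6.1: Traits that cannot be mapped

Section 7 illustrates the finite case, and Section 8 contains the proofs.

## 3. The response curve and selective genotyping

Since $|G_T|\le(2N(T)+1)\sup|Q|$, the functions $F_\pm(z)=\mathbb E\{e^{zG_T}\mid X(0)=\pm1\}$ are entire. The *response curve* of $Q$ is
$$h_Q(x)=\frac{\mathbb E\{X(0)e^{xG_T}\}}{\mathbb E\{e^{xG_T}\}}=\frac{F_+(x)-F_-(x)}{F_+(x)+F_-(x)},\qquad x\in\mathbb R.$$
When $\varepsilon$ has exponential moments, $h_Q(x)$ is the mean marker genotype after selection with weights $e^{xY}$. The number (1.1) at the first marker is the slope $h_Q'(0)$.

Under selective genotyping, we observe $Y$ and $\overline X(0)=X(0)1_{Y\notin[S_-,S_+]}$, where at least one threshold is finite.

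**Lemma 3.1.** *If $(Q,\varepsilon)$ and $(\tilde Q,\tilde\varepsilon)$ give the same law to $(Y,X(0))$, then $h_Q=h_{\tilde Q}$. The same holds for $(Y,\overline X(0))$ if each residual is the sum of a nondegenerate Gaussian variable and an independent variable.*

It is therefore enough to recover $Q$ from $h_Q$.

## 4. Finite total effect

Let $Q$ have bounded variation, and let $L(t)$ be its variation on $[0,t]$. For $0<a\le L(T)$, put $t^\star(a)=\inf\{t:L(t)\ge a\}$, and let $\mathrm{sg}(a)=\pm1$ be the value of $dQ/dL$ at $t^\star(a)$. The architecture
$$Q^{[\ell]}(t)=\int_0^\ell \mathrm{sg}(a)\,1_{t^\star(a)\le t}\,da$$
retains the first $\ell$ units of absolute effect, counted from the marker. In particular, $Q^{[L(T)]}=Q$.

**Theorem 4.1.** *Let $Q$ and $\tilde Q$ be architectures of bounded variation.*

*i) If $h_Q=h_{\tilde Q}$, then $Q=\tilde Q$.*

*ii) For $0<\ell\le\min\{L(T),\tilde L(T)\}$,*
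$$Q^{[\ell]}=\tilde Q^{[\ell]}\iff\limsup_{x\to+\infty}\frac1x\log|h_Q(x)-h_{\tilde Q}(x)|\le-2\ell .$$

The proof is given in Section 8.3. In particular, the additive mixture of [19] is identifiable for every $m$, with $m$ unknown, even when many of its components coincide.

## 5. The infinitesimal model

The symbols $\mathbf P$ and $\mathbf E$ refer to the drawing of the architecture. It is drawn once and is shared by all individuals, so $h_Q$ is a random function.

**Theorem 5.1.** *Let $Q=Q^\circ+Z$ and $\tilde Q=\tilde Q^\circ+\tilde Z$ be defined on the same probability space. Suppose that $Z$ and $\tilde Z$ are Lévy processes, that $Q^\circ$ and $\tilde Q^\circ$ are random architectures of bounded variation, and that $Q^\circ$ is independent of $Z$. Then*
$$\mathbf P\big(h_Q=h_{\tilde Q}\ \text{ and }\ Q\ne\tilde Q\big)=0 .$$

The proof is given in Section 8.4. The two Lévy laws may differ, no moments are assumed, and $\tilde Q$ may depend on $Q$ in any way.

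**Corollary 5.1.** *Let $Q=Q^\circ+Z$ be as above.*

*i) The map $Q\mapsto h_Q$ is injective on a Borel set of probability one.*

*ii) Take the law of $Q$ as a prior, together with any prior on the residual law. Given these parameters, observe $n$ independent copies of $(Y,X(0))$. Almost surely, the posterior law of $Q$ converges weakly, in the Skorokhod space, to the point mass at $Q$. The same holds under selective genotyping, for residuals as in Lemma 3.1.*

No rate of convergence is claimed, and these results do not suggest that one marker is an efficient design.

## 6. Traits that cannot be mapped

Formula (1.2) makes sense for any measurable $Q$. When $Q$ is square integrable, $G_T$ is a limit in quadratic mean of genetic values with finitely many QTLs.

**Theorem 6.1.** *Fix markers $0=t_1<\dots<t_K=T$. There is a continuum of integer valued functions $Q$, vanishing at the markers and satisfying $\int_0^Te^{|Q|}<\infty$, which all give the same law to $(G_T,X(t_1),\dots,X(t_K))$. Any two of them differ on a set of positive measure.*

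The proof is given in Section 8.6. For these functions, $\mathbb E e^{|G_T|/2}\le\exp\int_0^T(e^{|Q|}-1)<\infty$. They are unbounded, and we do not know whether $h_Q$ determines every càdlàg $Q$.

## 7. Illustration

With finitely many genes, the inversion is explicit. Let $h_2$ be the response curve of the genes $2,\dots,m$, seen from $t_1^\star$. The Markov property gives
$$h_Q(x)=e^{-2t_1^\star}\tanh\{q_1x+\operatorname{artanh}h_2(x)\},\qquad \sup|h_2|<1 .$$
The limit $|h_Q(+\infty)|$ gives $t_1^\star$. The asymptotic slope of $\operatorname{artanh}(e^{2t_1^\star}h_Q)$ then gives $q_1$, and one starts again with $h_2$. Lyons and Xu [18] use a similar peeling for polygonal paths. In Theorems 4.1 and 5.1, there may be no first gene to remove.

## 8. Proofs

### 8.1. Preliminaries

Vectors and matrices are indexed by $\{+,-\}$, and $\|\cdot\|$ is the sum of the moduli of the entries. A tilde marks the objects attached to $\tilde Q$. The notation $o(x)$ refers to real $x\to+\infty$. We put
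$$\mathbf 1=\binom11,\qquad J=\begin{pmatrix}0&1\\1&0\end{pmatrix},\qquad D(y)=\begin{pmatrix}e^{zy}&0\\0&e^{-zy}\end{pmatrix}.$$

#### 8.1.1. Transfer matrices

For $s\le t$, define
$$M_{s,t}(z)_{ij}=\mathbb E\{e^{z(G_t-G_s)}1_{X(t)=j}\mid X(s)=i\},\qquad \Gamma_{s,t}(x)=\log\mathbb E\,e^{x(G_t-G_s)},$$
and $F_t=M_{t,T}\mathbf 1$. Thus $F_0=(F_+,F_-)$. Conditioning on the crossovers gives
$$M_{s,t}=e^{-(t-s)}D(-Q(s))\,V_{s,t}\,D(Q(t)), \tag{8.1}$$
where
$$V_{s,t}=\sum_{k\ge0}\int_{s<u_1<\dots<u_k<t}A(u_1)\cdots A(u_k)\,du,\qquad A(u)=\begin{pmatrix}0&e^{2zQ(u)}\\e^{-2zQ(u)}&0\end{pmatrix}.$$
We have $\partial_sV_{s,t}=-A(s)V_{s,t}$, and $A$ has trace zero. Hence
$$M_{s,u}=M_{s,t}M_{t,u},\qquad\det M_{s,t}=e^{-2(t-s)},\qquad M_{s,t}(-z)=JM_{s,t}(z)J. \tag{8.2}$$
The function $\Gamma_{s,t}$ is even and convex, and
$$\|M_{s,t}(z)\|\le2e^{\Gamma_{s,t}(\operatorname{Re}z)},\quad\text{with equality for real }z. \tag{8.3}$$
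Finally, (1.2) yields
$$\mathbb E\{G_t\mid X(0)=1\}=e^{-2t}Q(t)+2\int_0^te^{-2u}Q(u)\,du. \tag{8.4}$$
This equals $\int_{(0,t]}e^{-2u}dQ(u)$ when $Q$ has bounded variation.

**Lemma 8.1.** *i) As $x\to+\infty$, $\Gamma_{s,t}(x)/x$ tends to the variation of $Q$ on $[s,t]$, finite or not.*

*ii) Let $s\le t<u$, $x\ge0$, $0<\eta\le\min(1,u-t)$ and $\omega=\sup_{[t,t+\eta]}|Q-Q(t)|$. The logarithms of the two entries of $M_{t,u}(x)\mathbf 1$ differ by at most $2x\omega+\log(2/\eta)$, and*
$$|\Gamma_{s,u}(x)-\Gamma_{s,t}(x)-\Gamma_{t,u}(x)|\le2x\omega+\log(2/\eta). \tag{8.5}$$
*In particular, both differences are $o(x)$.*

*Proof.* i) The limit is the essential supremum of $G_t-G_s$, which is at most the variation. Conversely, take a subdivision along which the increments of $Q$ alternate in sign. With positive probability, $X(s)$ has the sign of the first increment, one crossover falls just to the right of each interior point, and there are no others in $(s,t]$. By right continuity, $G_t-G_s$ is then as close as we wish to the sum of the absolute increments.

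ii) Only increments of $Q$ matter, so assume $Q(t)=0$, and put $k=e^{2x\omega}$. Let $r(v)>0$ be the ratio of the first entry of $V_{v,u}D(Q(u))\mathbf 1$ to the second. Almost everywhere on $[t,t+\eta]$,
$$r'=e^{-2xQ}r^2-e^{2xQ}\ge r^2/k-k .$$
If $r(t)>2k/\eta$, then $r$ increases and $r'\ge r^2/(2k)$. This gives $1/r(t+\eta)\le1/r(t)-\eta/(2k)<0$, which is impossible. So $r(t)\le2k/\eta$, and the same holds for $1/r(t)$ by symmetry.

Each entry of $M_{t,u}\mathbf 1$ is therefore within a factor $2k/\eta$ of their average $e^{\Gamma_{t,u}}$. Inserting this in $2e^{\Gamma_{s,u}}=\mathbf 1^{\top}M_{s,t}M_{t,u}\mathbf 1$ proves (8.5). The last assertion holds because $\omega\to0$ as $\eta\to0$. ∎

#### 8.1.2. Comparing two architectures

For nonzero $u,v\in\mathbb C^2$, put
$$u\wedge v=u_+v_--u_-v_+,\qquad\delta(u,v)=\frac{|u\wedge v|}{\|u\|\,\|v\|}.$$
The identity $(u\wedge w)v=(u\wedge v)w+(v\wedge w)u$ shows that $\delta$ satisfies the triangle inequality. On the real axis, $\delta(F_0,\tilde F_0)=|h_Q-h_{\tilde Q}|/2$. We write $\operatorname{adj}B=(\det B)B^{-1}$.

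**Lemma 8.2.** *Let $F=Bv$ and $\tilde F=\tilde B\tilde v$ be nonzero, where $\det B$ and $\det\tilde B$ lie in $(0,1]$. Then $P=(\operatorname{adj}\tilde B)B$ satisfies*
$$\|P\|\le\|\tilde B\|\frac{\|v\|}{\|F\|}+\|B\|\frac{\|\tilde v\|}{\|\tilde F\|}+\|B\|\,\|\tilde B\|\,\delta(F,\tilde F).$$

*Proof.* The entries of $P$ are the numbers $\pm\,u\wedge\tilde u$, where $u$ and $\tilde u$ run over the columns of $B$ and $\tilde B$. Bound $\delta(u,\tilde u)$ by $\delta(u,F)+\delta(F,\tilde F)+\delta(\tilde F,\tilde u)$. Then sum, using $\sum_u|u\wedge F|=(\det B)\|v\|$ and its analogue for $\tilde B$. ∎

**Lemma 8.3.** *If $h_Q=h_{\tilde Q}$ and $\liminf_{R\to\infty}R^{-2}(\Gamma_{0,T}+\tilde\Gamma_{0,T})(R)=0$, then $F_0=\tilde F_0$. In particular, $\Gamma_{0,T}=\tilde\Gamma_{0,T}$.*

*Proof.* The entire function $F_0\wedge\tilde F_0$ vanishes identically, so $M_{0,T}^{-1}\tilde F_0=\phi\mathbf 1$ with $\phi$ entire. By (8.2), $\phi$ is even and has no zeros. Also $\phi(0)=1$. By (8.3), $\log|\phi(z)|\le(\Gamma_{0,T}+\tilde\Gamma_{0,T})(|z|)+O(1)$. The Borel–Carathéodory inequality shows that $\log\phi$ is affine. Since $\phi$ is even, $\phi=1$. ∎

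#### 8.1.3. A Phragmén–Lindelöf estimate

For $g\ge0$, put
$$I_R(g)=R^{-2}\int_0^\infty g(u)\min(1,R^3/u^3)\,du .$$
As $R\to\infty$, this is bounded if $g(u)\le C(1+u)$. It tends to zero if, moreover, $g(u)=o(u)$.

**Lemma 8.4.** *Let $P$ be an entire matrix function with $\|P(-z)\|=\|P(z)\|$, and with $\|P\|\le4$ on the imaginary axis. Put $w=\log^+(\|P\|/4)$ and $w^*(R)=\max_{|z|\le R}w(z)$. Suppose that*
$$\liminf_{R\to\infty}w^*(R)/R^2=0,\qquad\alpha=\liminf_{R\to\infty}I_R(w)<\infty .$$
*Then $w(z)\le C\alpha|\operatorname{Re}z|$ for an absolute constant $C$. In particular, $P$ is constant if $w(x)=o(x)$.*

*Proof.* The function $w$ is continuous and subharmonic, and it vanishes on the imaginary axis. Map the first quadrant onto a half-plane by $z\mapsto z^2$. By the first assumption and the Phragmén–Lindelöf principle, $w$ is bounded by its Poisson integral, which is finite by the second assumption. Thus, for $z=x+iy$ with $x,y>0$,
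$$w(z)\le\int_0^\infty\frac{4xyu}{\pi|u-z|^2|u+z|^2}\,w(u)\,du .$$
The kernel is at most $1/(\pi|u-z|)$, because $|u+z|^2\ge4ux$. It is at most $CR^2/u^3$ when $|z|\le2R$ and $u\ge4R$. Its area integral over the quarter disc of radius $2R$ is therefore at most $CR\min(1,R^3/u^3)$.

The other quadrants are treated alike, so the integral of $w$ over $|z|\le2R$ is at most $CR^3I_R(w)$. The submean inequality gives $w^*(R)\le CR\,I_R(w)$. In a half-disc of radius $R$ based on the imaginary axis, the arc has harmonic measure at most $C|\operatorname{Re}z|/R$ at points with $|z|\le R/2$. Hence $w(z)\le CI_R(w)|\operatorname{Re}z|$ for large $R$, and we take the lower limit. The last assertion follows from Liouville's theorem. ∎

### 8.2. Proof of Lemma 3.1

We have $\mathbb E\{e^{i\xi Y}\mid X(0)=\pm1\}=F_\pm(i\xi)\,\mathbb Ee^{i\xi\varepsilon}$, and the last factor is nonzero near $\xi=0$. Equality of the laws therefore gives $F_+\tilde F_-=F_-\tilde F_+$ on a segment, and hence on $\mathbb C$.

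If the residual has a Gaussian component, the two conditional densities of $Y$ are real analytic. The law of $(Y,\overline X(0))$ determines them on a half-line, and hence everywhere. ∎

### 8.3. Proof of Theorem 4.1

For $0<a\le L(T)$, let $B_a$ be the matrix $M_{0,t^\star(a)}$ of the architecture $Q^{[a]}$. Since $Q^{[a]}=Q$ on $[0,t^\star(a))$, formula (8.1) gives
$$F_0=B_av_a,\qquad v_a=D(y)F_{t^\star(a)},\qquad y=(Q-Q^{[a]})(t^\star(a)).$$
Here $|y|=L(t^\star(a))-a$. Using Lemma 8.1 i) for the last relation, we obtain
$$\|B_a(z)\|\le2e^{a|\operatorname{Re}z|},\qquad\|v_a(x)\|\le2e^{(L(T)-a)x},\qquad\|F_0(x)\|=e^{L(T)x+o(x)}. \tag{8.6}$$

If $Q^{[\ell]}=\tilde Q^{[\ell]}$, then $B_\ell=\tilde B_\ell$. Consequently,
$$\delta(F_0,\tilde F_0)\le\frac{\|v_\ell\|\,\|\tilde v_\ell\|}{\|F_0\|\,\|\tilde F_0\|}\le e^{-2\ell x+o(x)}.$$

Conversely, suppose that $\delta(F_0,\tilde F_0)\le e^{-2\ell x+o(x)}$, and let $0<a\le\ell$. By Lemma 8.2 and (8.6), the matrix $P=(\operatorname{adj}\tilde B_a)B_a$ satisfies $\|P(x)\|\le e^{o(x)}$. The other assumptions of Lemma 8.4 follow from (8.2) and (8.6). So $\tilde B_a^{-1}B_a$ is constant.

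At $z=0$ both matrices are stochastic, so this constant matrix fixes $\mathbf 1$. Thus $B_a(z)\mathbf 1=\tilde B_a(z)\mathbf 1$. Differentiating at $0$ and using (8.4), we get
$$\int_0^a\mathrm{sg}(b)\,e^{-2t^\star(b)}\,db=\int_0^a\widetilde{\mathrm{sg}}(b)\,e^{-2\tilde t^\star(b)}\,db,\qquad0<a\le\ell .$$
The integrands agree almost everywhere, and so do their signs and their moduli. This gives $Q^{[\ell]}=\tilde Q^{[\ell]}$ and proves ii).

If $h_Q=h_{\tilde Q}$, Lemmas 8.3 and 8.1 i) give $L(T)=\tilde L(T)$. If this number is zero, both architectures vanish. Otherwise, apply ii) with $\ell=L(T)$. ∎

### 8.4. Proof of Theorem 5.1

We proceed in three steps:

- growth and fluctuations of $\Gamma$ for a Lévy process;
- a non-approximation lemma for $F_0$;
- comparison of the two transfer matrices.

We use standard facts on Lévy processes (Sato [22]). Such a process is the sum of a centered Lévy process with bounded jumps and a process of bounded variation. Its germ $\sigma$-field at $0$ is trivial. If it has a Gaussian part, or if its Lévy measure satisfies $\int_{|y|\le1}|y|\,\nu(dy)=\infty$, its variation is almost surely infinite on every interval. Otherwise it has bounded variation.

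#### 8.4.1. Growth and fluctuations

**Lemma 8.5.** *Let the architecture be a centered Lévy process $W$ with bounded jumps. For $0<t\le T$,*
$$\mathbf E\,\Gamma_{0,t}(x)=O(x^2/\log x),\qquad\mathbf E\Big|\Gamma_{0,t}(x)-\frac tT\,\Gamma_{0,T}(x)\Big|\le C(1+x)\quad(x\ge0),$$
*where $C$ does not depend on $x$.*

*Proof.* Extend $W$ and $X$ to the half-line, and write $\mathbf EW(t)^2=\kappa t$. Let $S$ be the step function that starts at $0$ and is reset to the value of $W$ whenever $|W-S|$ exceeds $\lambda$. Its steps have modulus at least $\lambda$. By optional stopping, the sum of their squares on $[0,t]$ has expectation at most $\kappa t$. So the expected variation of $S$ is at most $\kappa t/\lambda$.

By (1.2), the contribution of $W-S$ to $|G_t|$ is at most $\lambda(2N(t)+1)$. Therefore
$$\mathbf E\,\Gamma_{0,t}(x)\le\kappa tx/\lambda+\lambda x+t(e^{2\lambda x}-1).$$
The choice $\lambda=(\log x)/(2x)$ proves the first bound.

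Fix $x$ and put $g(t)=\mathbf E\,\Gamma_{0,t}(x)$, a locally bounded function. By (8.5) and stationarity, $|g(s+t)-g(s)-g(t)|\le C_t(1+x)$ for all $s\ge0$. Iterating, we find that $\gamma=\limsup_{u\to\infty}g(u)/u$ satisfies
$$|g(t)-t\gamma|\le C_t(1+x). \tag{8.7}$$

Next, replace $W$ by its step approximation on a regular grid of $[0,t]$. Then $\Gamma_{0,t}(x)$ is a function of independent increments and is $x$-Lipschitz in each. The Efron–Stein inequality bounds its variance by $\kappa tx^2$. As the mesh tends to zero, these variables converge pathwise to $\Gamma_{0,t}(x)$, by dominated convergence. Fatou's lemma, applied to the squared difference of two independent copies, gives $\operatorname{Var}\Gamma_{0,t}(x)\le\kappa tx^2$. Combining this with (8.7), at $t$ and at $T$, proves the second bound. ∎

#### 8.4.2. A non-approximation lemma

We use the following case of the theorem of Ahlfors and Heins [1]. Let $f\not\equiv0$ be holomorphic on $\operatorname{Re}z>0$, with $|f|\le b$. There is a number $d(f)\in[0,\infty)$ such that
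$$|f(z)|\le be^{-d(f)\operatorname{Re}z},\qquad\frac1x\log|f(x)|\to-d(f), \tag{8.8}$$
where $x\to+\infty$ outside a set of finite measure for $dx/x$. We put $d(0)=\infty$.

Let $U$ be uniform on $[1,2]$ and independent of everything else. If $R_j\to\infty$, the limit in (8.8) holds in probability along $x_j=UR_j$. By conditioning, this remains true for random $f$.

Let $\mathcal H$ be the set of holomorphic functions on $\operatorname{Re}z>0$ that are bounded by $1$. It is compact and metrizable for locally uniform convergence. By (8.8), the sets $\{f\in\mathcal H:d(f)\ge c\}$ are closed. Hence
$$\mathcal P=\{p=(p_+,p_-)\in\mathcal H^2:\ \min(d(p_+),d(p_-))=0\}$$
is a Borel set.

**Lemma 8.6.** *Let $Q=Q^\circ+Z$ be as in Theorem 5.1, with $Z$ of unbounded variation, and let $c>0$. There is a sequence $R_j\to\infty$, depending only on $c$ and the Lévy triplet of $Z$, with the following property. For every random element $p$ of $\mathcal P$, however it depends on $Q$, the events*
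$$E_j=\big\{\delta\big(p(x_j),F_0(x_j)\big)\le e^{-cx_j}\big\},\qquad x_j=UR_j,$$
*satisfy $\mathbf P(E_j)\to0$.*

*Proof.* By conditioning, we may take $Q^\circ$ deterministic. "With high probability" means with probability tending to one as $j\to\infty$.

**Choice of the scales.** There is a sequence $\eta_j\to0$ such that
$$\sup_y\mathbf P\big(|Z(\eta_j)-y|\le\eta_j^{6/5}\big)\to0. \tag{8.9}$$
If $Z$ has a Gaussian part, any sequence works. Otherwise, $\eta\,\nu(|y|>3\eta^{6/5})$ is unbounded as $\eta\to0$, since $\nu(|y|>r)=O(r^{-5/6})$ would imply bounded variation. Along some sequence, the number of jumps in $[0,\eta_j]$ of one fixed sign and of modulus above $3\eta_j^{6/5}$ is thus Poisson with mean tending to infinity. Condition on the rest of the process and on an infinite i.i.d. list of sizes for these jumps. At most one value of their number realizes the event in (8.9). The largest atom of this Poisson law tends to zero, which proves (8.9).

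We take $R_j=(4/c)\log(1/\eta_j)$.

**Independent copies are not exponentially close.** Let $F_0'$ be built from $Q^\circ+Z'$, where $Z'$ is an independent copy of $Z$. We claim that
$$\mathbf P\big\{\delta(F_0(x_j),F_0'(x_j))\le e^{-cx_j/2}\big\}\to0. \tag{8.10}$$
Write $\eta=\eta_j$ and $z=x=x_j$. Then $e^{o(x)}=\eta^{o(1)}$ and $e^{-cx/2}\le\eta^2$.

Let $Q^*(u)=Q(u)-Z(\min(u,\eta))$, which is independent of $Z(\eta)$. Let $2\theta$, $2\theta'$ and $2\theta^*$ be the values of $\log(F_+/F_-)(x)$ for $Q$, $Q^\circ+Z'$ and $Q^*$. By Lemma 8.1 ii), $\theta$ and $\theta'$ are $o(x)$.

Write $V[f]$ for the series $V_{0,\eta}$ built from a function $f$. With $v=e^{-\eta}D(Q^\circ(\eta))F_\eta$, formula (8.1) gives
$$D(-Z(\eta))F_0=V[Q-Z(\eta)]\,v,\qquad F_0^*=V[Q^\circ]\,v .$$
With high probability, $\sup_{[0,\eta]}|Z|\le\eta^{2/5}$. This follows from Doob's inequality, after removing the drift and the jumps of modulus above $1$. On $[0,\eta]$, the functions $Q-Z(\eta)$ and $Q^\circ$ are then uniformly $o(1)$ and differ by at most $2\eta^{2/5}$. Their matrices $A$ have norm $\eta^{o(1)}$ and differ by at most $\eta^{2/5+o(1)}$. So the two series differ by at most $\eta^{7/5+o(1)}$.

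Both series dominate the identity entrywise, so $\|v\|\le\|D(-Z(\eta))F_0\|$. The entries of this last vector have ratio $e^{2\theta-2xZ(\eta)}=\eta^{o(1)}$. Taking logarithms of the entries gives
$$|\theta-xZ(\eta)-\theta^*|\le\eta^{7/5+o(1)}.$$
Moreover,
$$\delta(F_0,F_0')=\tfrac12|\tanh\theta-\tanh\theta'|\ge\eta^{o(1)}|\theta-\theta'|.$$
Outside an event of vanishing probability, the event in (8.10) therefore implies $|Z(\eta)-(\theta'-\theta^*)/x|\le\eta^{6/5}$. Since $(\theta'-\theta^*)/x$ is independent of $Z(\eta)$, (8.9) proves (8.10).

**An equivalence relation.** For $p,q\in\mathcal P$, write $p\sim q$ if $d(p\wedge q)\ge c$. Equivalently,
$$|(p\wedge q)(x)|\le2e^{-cx}\quad\text{for all }x>0. \tag{8.11}$$
This is a closed condition in $\mathcal H^2\times\mathcal H^2$. The relation is transitive: if $p\sim q$ and $q\sim r$, then $|p\wedge r|\,\|q\|\le8e^{-cx}$, and (8.8) gives $p\sim r$.

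At most countably many classes have positive probability under the law of $p$. Let $\mathcal N$ be the complement of their union in $\mathcal P$. By dominated convergence, it suffices to prove that $\mathbf P(E_j,\ p\in\mathcal C)\to0$ when $\mathcal C$ is one of these classes, and when $\mathcal C=\mathcal N$.

**A single class.** Let $(Z',p')$ be an independent copy of $(Z,p)$, and define $E_j'$ with the same $U$. By the Cauchy–Schwarz inequality,
$$\mathbf P(E_j,\ p\in\mathcal C)^2\le\mathbf P(E_j\cap E_j',\ p\sim p').$$
By (8.8), $\|p(x_j)\|$ and $\|p'(x_j)\|$ are $e^{o(x_j)}$ in probability. By (8.11) and the triangle inequality, the event on the right implies the event in (8.10), outside an event of vanishing probability. Its probability thus tends to zero.

**The remainder.** Fix a small $\eta>0$, and let $\mathcal F_\eta=\sigma(Z(u),u\le\eta)$. This time, take $(Z,p)$ and $(Z',p')$ conditionally independent and identically distributed given $\mathcal F_\eta$. Write $\mathbf P_\eta$ for the resulting probability. The Cauchy–Schwarz inequality gives
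$$\mathbf P(E_j,\ p\in\mathcal N)^2\le\mathbf P_\eta(E_j\cap E_j',\ p,p'\in\mathcal N).$$
The two architectures agree on $[0,\eta]$. So, by Lemma 8.1 ii),
$$\delta(F_0,F_0')\le\frac{\|F_\eta\|\,\|F_\eta'\|}{\|F_0\|\,\|F_0'\|}=e^{-2\Gamma_{0,\eta}(x)+o(x)}.$$
Since $Q$ has infinite variation on $[0,\eta]$, Lemma 8.1 i) shows that this is at most $e^{-cx}$ for large $x$. On $E_j\cap E_j'$, we then have $|(p\wedge p')(x_j)|\le12e^{-cx_j}$. By (8.8), the probability that this inequality holds while $p\not\sim p'$ tends to zero. Hence
$$\limsup_j\mathbf P(E_j,\ p\in\mathcal N)^2\le\mathbf P_\eta(p\sim p',\ p,p'\in\mathcal N). \tag{8.12}$$

Now let $\eta\downarrow0$. For continuous $\varphi$ on $\mathcal H^2$, the reverse martingale theorem and the triviality of the germ $\sigma$-field give
$$\mathbf E\{\varphi(p)1_{p\in\mathcal N}\mid\mathcal F_\eta\}\to\mathbf E\{\varphi(p)1_{p\in\mathcal N}\}\quad\text{in }L^2.$$
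Let $\mu$ be the law of $p$ restricted to $\mathcal N$. By the Stone–Weierstrass theorem, the law of $(p,p')$ under $\mathbf P_\eta$, restricted to $\mathcal N^2$, converges weakly to $\mu\otimes\mu$ on $\mathcal H^2\times\mathcal H^2$.

Every class is $\mu$-null, so the closed set (8.11) is $(\mu\otimes\mu)$-null. By the portmanteau theorem, the right side of (8.12) tends to zero. ∎

#### 8.4.3. Comparison of the transfer matrices

Write $Q$ and $\tilde Q$ as centered Lévy processes with bounded jumps plus functions of bounded variation. Adding a function of variation $v$ changes each $\Gamma_{s,t}(x)$ by at most $v|x|$. By Lemma 8.5, for each $t\le T$, almost surely,
$$\liminf_{R\to\infty}R^{-2}(\Gamma_{0,t}+\tilde\Gamma_{0,t})(R)=0. \tag{8.13}$$

From now on, we work on $\Omega_0=\{h_Q=h_{\tilde Q}\}$, up to null sets. Lemma 8.3 gives $F_0=\tilde F_0$ and $\Gamma_{0,T}=\tilde\Gamma_{0,T}$. If $Z$ has bounded variation, then so has $\tilde Q$, by Lemma 8.1 i), and Theorem 4.1 applies. Suppose therefore that $Z$ has unbounded variation.

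Fix $t\in(0,T)$ at which $Q^\circ$ is almost surely continuous. This excludes only countably many $t$. Put
$$P=(\operatorname{adj}\tilde M_{0,t})M_{0,t},\qquad\Delta=\Gamma_{0,t}-\tilde\Gamma_{0,t}.$$

**The type of $P$ is finite.** Lemmas 8.2 and 8.1 ii) give $\|P(x)\|\le e^{|\Delta(x)|+o(x)}$. Since $\Gamma_{0,T}=\tilde\Gamma_{0,T}$, Lemma 8.5 gives
$$|\Delta(x)|\le\Lambda x+\zeta(x),$$
where $\Lambda$ is a finite random variable, $\zeta\ge0$ and $\mathbf E\zeta(x)\le C(1+x)$. By Fatou's lemma, $\liminf_RI_R(\zeta)<\infty$ almost surely. Together with (8.2), (8.3) and (8.13), this verifies the assumptions of Lemma 8.4. So $\|P(z)\|\le4e^{a|\operatorname{Re}z|}$ for a finite random $a$. Put
$$\beta=\limsup_{x\to+\infty}x^{-1}\log\|P(x)\|\le a .$$

**The type of $P$ is zero.** Fix $c>0$, and let $\Omega_c=\Omega_0\cap\{\beta>c\}$. On this event, let $r$ be the first row of $P$ for which $\limsup x^{-1}\log\|r(x)\|=\beta$. Applying (8.8) to the entries of $e^{-az}r/4$ shows that $p=e^{-\beta z}r/4$ belongs to $\mathcal P$. So does $p^\perp=(p_-,-p_+)$. Off $\Omega_c$, put $p=(1,0)$.

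We have the identities
$$PF_t=e^{-2t}\tilde F_t,\qquad M_{0,t}\operatorname{adj}P=e^{-2t}\tilde M_{0,t}.$$
Up to sign, $r^\perp$ is a column of $\operatorname{adj}P$. With $\check F=M_{0,t}^{\top}\mathbf 1$, the identities therefore give, for real $x$,
$$\delta(p^\perp,F_t)\le\frac{\|\tilde F_t\|}{\|r\|\,\|F_t\|},\qquad\delta(p,\check F)\le\frac{\|\tilde M_{0,t}\|}{\|r\|\,\|M_{0,t}\|}.$$
Multiplying, and using Lemma 8.1 ii) and $\Gamma_{0,T}=\tilde\Gamma_{0,T}$, we obtain on $\Omega_c$
$$\delta(p^\perp,F_t)\,\delta(p,\check F)\le e^{o(x)}\|r(x)\|^{-2}. \tag{8.14}$$

Now $F_t$ is the vector $F_0$ of the shifted architecture $u\mapsto Q(t+u)-Q(t)$. By reversibility of $X$, $\check F$ is the vector $F_0$ of the reversed architecture $u\mapsto Q(t)-Q((t-u)-)$ on $[0,t]$, with $Q(0-)=0$. Each is the sum of a Lévy process with the triplet of $Z$ and an independent architecture of bounded variation.

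Lemma 8.6 thus applies to both, with the same points $x_j$. With high probability, the left side of (8.14) at $x_j$ exceeds $e^{-2cx_j}$. By (8.8), the right side is $e^{-2\beta x_j+o(x_j)}$ in probability on $\Omega_c$, where $\beta>c$. Hence $\mathbf P(\Omega_c)=0$.

**Conclusion.** Since $c$ is arbitrary, $\beta\le0$ on $\Omega_0$, and $P$ is constant by Lemma 8.4. Its value at $0$ is $e^{-2t}I$, so $M_{0,t}=\tilde M_{0,t}$. By (8.4), the function $y(u)=e^{-2u}(Q-\tilde Q)(u)$ satisfies
$$y(t)+2\int_0^ty(u)\,du=0 .$$
Almost surely on $\Omega_0$, this holds for a countable dense set of $t$. It extends to $[0,T)$ by right continuity, and it holds at $T$ because $F_0=\tilde F_0$. Gronwall's lemma gives $y=0$. ∎

### 8.5. Proof of Corollary 5.1

For i), draw two copies of $(Q^\circ,Z)$ that are conditionally independent given $h_Q$. They have the same response curve, so their architectures coincide by Theorem 5.1. The conditional law of $Q$ is therefore a point mass. Thus $Q=\Phi(h_Q)$ almost surely for a Borel map $\Phi$, and $\{Q:\Phi(h_Q)=Q\}$ is the required set.

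For ii), we follow Doob [7]. Draw a second copy of all the parameters from their conditional law given the infinite sequence of observations. For each copy, the law of one observation is almost surely the limit of the empirical measures. By Lemma 3.1 and Theorem 5.1, the two architectures coincide. So $Q$ is almost surely a function of the observations, and the martingale convergence theorem gives the result. ∎

### 8.6. Proof of Theorem 6.1

We construct functions $Q$ that vanish outside a short subinterval of $(t_1,t_2)$. Formula (8.1) remains valid for measurable $Q$ when $z=i\xi$. By the Markov property, it suffices that these functions have the same matrix $V(i\xi)$ on the subinterval, for all real $\xi$.

Put $\omega_j=e^{-|j|}(1+|j|)^{-2}$ for $j\in\mathbb Z$, so that $\omega*\omega\le C\omega$. Let $\mathcal A$ be the Banach space of real sequences with finite norm $\sup_j|\ell_j|/\omega_j$. We identify $\ell$ with the function $\sum_j\ell_je^{2ij\xi}$. The maps $\ell\mapsto\operatorname{Re}\ell$ and $\ell\mapsto i\operatorname{Im}\ell$ take the even and odd parts of the sequence, so they preserve $\mathcal A$.

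For a positive sequence $\ell\in\mathcal A$, a *sweep* is a function that takes the values $j\in\mathbb Z$ in increasing order, on consecutive intervals of lengths $\ell_j$. Its matrix $V$ is
$$S(\ell)=\sum_{k\ge0}\ \sum_{j_1\le\dots\le j_k}c_{j_1\dots j_k}\,\ell_{j_1}\cdots\ell_{j_k}\,A_{j_1}\cdots A_{j_k},\qquad A_j=\begin{pmatrix}0&e^{2ij\xi}\\e^{-2ij\xi}&0\end{pmatrix},$$
with constants $0<c_{j_1\dots j_k}\le1$. Since $\omega$ is even and $\omega*\omega\le C\omega$, the entries of the $k$-th term come from $k$-linear maps on $\mathcal A$ of norm at most $C^k$. So $S$ extends analytically to a neighbourhood of $0$ in $\mathcal A$.

Fix a small $\lambda>0$. Let $Q$ consist of a sweep $\ell$, then the value $0$ on an interval of length $\lambda$, then a sweep $\ell'$. Its matrix is
$$S(\ell)\,e^{\lambda J}S(\ell')=\begin{pmatrix}a&b\\\bar b&\bar a\end{pmatrix},\qquad|a|^2-|b|^2=1 .$$
To first order in $(\ell,\ell')$,
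$$a=\cosh\lambda+(\ell+\overline{\ell'})\sinh\lambda,\qquad b=\sinh\lambda+(\ell+\ell')\cosh\lambda .$$
Therefore the map
$$\Xi(\ell,\ell')=\Big(\frac b{\cosh\lambda},\ \operatorname{Re}(\ell-\ell')+\frac{i\operatorname{Im}a}{\sinh\lambda}\Big)$$
has the invertible derivative $(\ell,\ell')\mapsto(\ell+\ell',\ell-\ell')$ at $0$. By the inverse function theorem, it is a diffeomorphism on a neighbourhood of $0$ in $\mathcal A^2$. We shrink this neighbourhood so that $\operatorname{Re}a>0$ on it.

Choose $\eta>0$ such that $(\eta\omega,\eta\omega)$ lies in this neighbourhood. For small real $s$, consider the pair
$$\Xi^{-1}\big\{\Xi(\eta\omega,\eta\omega)+(0,s\omega)\big\}.$$
These pairs are distinct. They are within $\eta/2$ of $(\eta\omega,\eta\omega)$ in norm, so all their terms are positive.

Since $\omega$ represents a real function, all the pairs have the same $b$ and the same $\operatorname{Im}a$. They also have the same $\operatorname{Re}a=\{1+|b|^2-(\operatorname{Im}a)^2\}^{1/2}$. At $\xi=0$, $b$ is the hyperbolic sine of the total length, which is therefore common to them. This length is less than $t_2-t_1$ when $\lambda$ and $\eta$ are small.

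Distinct pairs give functions that differ on a set of positive measure. Finally, $\sum_je^{|j|}\omega_j<\infty$ gives $\int_0^Te^{|Q|}<\infty$. ∎

## References

[1] AHLFORS, L. and HEINS, M. (1949). Questions of regularity connected with the Phragmén–Lindelöf principle. *Ann. of Math.*, **50** 341–346.

[2] BENNEWITZ, C. (2001). A proof of the local Borg–Marchenko theorem. *Comm. Math. Phys.*, **218** 131–132.

[3] BOEDIHARDJO, H. and GENG, X. (2020). $SL_2(\mathbb R)$-developments and signature asymptotics for planar paths with bounded variation. arXiv:2009.13082.

[4] DE BRANGES, L. (1968). *Hilbert Spaces of Entire Functions*. Prentice-Hall.

[5] CHANG, X. and SZMIGIELSKI, J. (2018). Lax integrability and the peakon problem for the modified Camassa–Holm equation. *Comm. Math. Phys.*, **358** 295–341.

[6] COMETS, F., GIACOMIN, G. and GREENBLATT, R.L. (2019). Continuum limit of random matrix products in statistical mechanics of disordered systems. *Comm. Math. Phys.*, **369** 171–219.

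[7] DOOB, J.L. (1949). Application of the theory of martingales. In *Le calcul des probabilités et ses applications*, 23–27. CNRS, Paris.

[8] ECKHARDT, J. and KOSTENKO, A. (2016). The inverse spectral problem for indefinite strings. *Invent. Math.*, **204** 939–977.

[9] ECKHARDT, J., KOSTENKO, A. and TESCHL, G. (2013). Inverse uniqueness results for one-dimensional weighted Dirac operators. arXiv:1305.3100.

[10] ECKHARDT, J. and TESCHL, G. (2013). On the isospectral problem of the dispersionless Camassa–Holm equation. *Adv. Math.*, **235** 469–495.

[11] HALDANE, J.B.S. (1919). The combination of linkage values and the calculation of distances between the loci of linked factors. *J. Genet.*, **8** 299–309.

[12] HAMBLY, B. and LYONS, T. (2010). Uniqueness for the signature of a path of bounded variation and the reduced path group. *Ann. of Math.*, **171** 109–167.

[13] KAO, C.H. and ZENG, M.H. (2010). An investigation of the power for separating closely linked QTL in experimental populations. *Genet. Res.*, **92** 283–294.

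[14] LANDER, E.S. and BOTSTEIN, D. (1989). Mapping Mendelian factors underlying quantitative traits using RFLP linkage maps. *Genetics*, **121** 185–199.

[15] LANGER, M. and WORACEK, H. (2011). A local inverse spectral theorem for Hamiltonian systems. *Inverse Problems*, **27** 055002.

[16] LE JAN, Y. and QIAN, Z. (2013). Stratonovich's signatures of Brownian motion determine Brownian sample paths. *Probab. Theory Related Fields*, **157** 209–223.

[17] LUO, Z.W. and KEARSEY, M.J. (1991). Maximum likelihood estimation of linkage between a marker gene and a quantitative trait locus. II. *Heredity*, **66** 117–124.

[18] LYONS, T. and XU, W. (2017). Hyperbolic development and inversion of signature. *J. Funct. Anal.*, **272** 2933–2955.

[19] RABIER, C.E. and DELMAS, C. On gene mapping with the mixture model and the extremes. Preprint.

[20] RABIER, C.E. and DELMAS, C. (2021). The SgenoLasso and its cousins for selective genotyping and extreme sampling: application to association studies and genomic selection. *Statistics*, **55** 18–44.

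[21] SACHDEVA, H. and BARTON, N.H. (2018). Introgression of a block of genome under infinitesimal selection. *Genetics*, **209** 1279–1303.

[22] SATO, K. (1999). *Lévy Processes and Infinitely Divisible Distributions*. Cambridge University Press.

[23] SIMON, B. (1999). A new approach to inverse spectral theory, I. Fundamental formalism. *Ann. of Math.*, **150** 1029–1057.

[24] VISSCHER, P.M. and HALEY, C.S. (1996). Detection of putative quantitative trait loci in line crosses under infinitesimal genetic models. *Theor. Appl. Genet.*, **93** 691–702.

[25] WELLER, J.I. (1986). Maximum likelihood techniques for the mapping and analysis of quantitative trait loci with the aid of genetic markers. *Biometrics*, **42** 627–640.

[26] WHITTAKER, J.C., THOMPSON, R. and VISSCHER, P.M. (1996). On the mapping of QTL by regression of phenotype on marker-type. *Heredity*, **77** 23–32.
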